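\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{procedure}{Algorithm}
\newcommand{\Sc}{S_{\mathrm{clean}}}
\newcommand{\Sa}{S_{\mathrm{adv}}}
\newcommand{\Bt}{\widetilde{B}}

\title{Low-Rank Approximation after Row-Wise Outlier Removal:\\
A Counterexample and a Short Proof of a Corrected Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit the problem of recovering a nearly rank-$k$ matrix $B$ from
\[
A=B+N\in\mathbb{R}^{m\times n},
\]
when most rows of $N$ have norm at most $\delta$ and the other rows of $A$ are large
outliers. Tiruvan (arXiv:2504.02432) thresholds the sketched row norms and approximates
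the rows that remain. The main theorem of that paper bounds the error by
$(1+\varepsilon)\|B-B_k\|_F+\eta$. That theorem is false with the stated $\eta$, so it
cannot be proved at full strength. We disprove it and prove a replacement.

\medskip\noindent\textbf{Counterexamples:} The stated bound fails on rank-one inputs, and
no other estimator achieves it. It fails even if only the clean rows count towards the error.

\medskip\noindent\textbf{Corrected Guarantee:} Under the same assumptions on the data,
the bound holds with $\eta=(2+\varepsilon)\delta\sqrt m+\|B_D\|_F$, where $B_D$ is the
part of $B$ on the discarded rows. The proof is one union bound followed by the triangle
inequality.

\medskip\noindent\textbf{Sharpness:} Both terms are necessary. In the worst case, the
corrected additive term is optimal up to an absolute constant.
\end{abstract}

\section{Introduction}

A single very long row can determine the leading singular vector of a data matrix.
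Robust versions of principal component analysis aim to prevent this. Principal Component
Pursuit~\cite{CLMW} uses a convex program to remove sparse corruptions of the entries.
Outlier Pursuit~\cite{XCS} does so for corruptions of whole data points. Its targets are
the subspace of the clean points and the identities of the outliers, and it does not try
to restore the overwritten points. Faster methods have been based on
sketching~\cite{LH,RA} and on thresholding~\cite{CJN}.

Tiruvan~\cite{T} considers the case in which an $\alpha$-fraction of the rows are
outliers, each at least $1+\gamma$ times as long as every clean row of $B$. The algorithm
estimates row norms with a Johnson--Lindenstrauss (JL) projection and discards the rows
above a threshold built from the median and the median absolute deviation (MAD). It
returns a rank-$k$ approximation $\Bt$ of the rest, with zeros in the discarded rows.
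Theorem~4.1 of~\cite{T} asserts that, with probability at least $1-\delta'$,
\begin{equation}\label{eq:claim}
\|B-\Bt\|_F\le(1+\varepsilon)\|B-B_k\|_F
+C_1\frac{\delta^2}{\min_{i\in\Sc}\|B_{i,:}\|_2}+C_2\,\psi(\alpha,\gamma,\varepsilon),
\end{equation}
where $C_1,C_2$ are constants and $\psi$ decreases as $\gamma$ grows. Appendix~A.7
of~\cite{T} takes $\psi=(\alpha/\gamma)\max_i\|B_{i,:}\|_2^2$, with constants that are at
most $3$.

\emph{Inequality \eqref{eq:claim} is false.} It omits two costs. First, a discarded row
contributes $\|B_{i,:}\|_2^2$ to the squared error, however easily it was detected.
Second, noise inside the row space of $B$ cannot be told apart from signal, and it can
cost order $\delta\sqrt m$. Theorem~\ref{thm:main} shows that these are the only
corrections needed. It keeps the leading factor, the sketch size and the success
probability, and replaces the additive term. The argument in~\cite{T} goes through
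concentration of the noisy clean rows, sub-Gaussian estimates for the median and MAD, and
Wedin's theorem. The proof below needs none of these. Section~\ref{sec:lower} disproves
\eqref{eq:claim} and gives matching lower bounds.

The techniques are standard. Combining the triangle inequality with the optimality of the
truncated SVD is a familiar argument: see Achlioptas and McSherry~\cite{AM} for the
spectral norm, and Luo, Han and Zhang~\cite[Eq.~(2)]{LHZ} for matrices of exactly low
rank. Drineas and Ipsen~\cite{DI} show systematically that low-rank approximation errors
can be bounded without a singular value gap. Our lower bound is a two-point argument, like
\cite[Theorem~4]{LHZ}. The contribution here is to determine what can be guaranteed in the
model of~\cite{T}.

\subsection*{Notation}
Vectors are rows, and $X_{i,:}$ is row $i$ of $X$. For a set $T\subseteq[m]$, the matrix
$X_T$ is obtained from $X$ by setting the rows outside $T$ to zero. This operation is
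linear and increases neither the rank nor the Frobenius norm. We write $X_k$ for a
rank-$k$ truncated SVD of $X$, which minimizes $\|X-Y\|_F$ over all $Y$ of rank at most $k$.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{T}. Let $A=B+N\in\mathbb{R}^{m\times n}$ and $\alpha<1/2$. The
rows are divided into a set $\Sa$ of size $\alpha m$ and a set $\Sc$ of size
$g=(1-\alpha)m$. Put $M=\max_{i\in\Sc}\|B_{i,:}\|_2$ and $\Delta=\gamma M$. For some
$\kappa>1$,
\begin{equation}\label{eq:model}
\|N_{i,:}\|_2\le\delta,\quad \|B_{i,:}\|_2\ge\kappa\delta\quad(i\in\Sc),
\qquad
\|A_{j,:}\|_2\ge M+\Delta\quad(j\in\Sa).
\end{equation}

\paragraph{Random Projection.}
Fix $\varepsilon,\delta'\in(0,1)$. A \emph{JL projection} is a random matrix
$\Psi\in\mathbb{R}^{n\times s}$, drawn independently of the data, such that each fixed
$x\in\mathbb{R}^n$ satisfies
\begin{equation}\label{eq:jl}
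(1-\varepsilon)\|x\|_2\le\|x\Psi\|_2\le(1+\varepsilon)\|x\|_2
\end{equation}
except with probability at most $\delta'/g$. The version for squared norms used
in~\cite{T} implies this one. The sketched row norms are $r_i=\|A_{i,:}\Psi\|_2$.

\paragraph{Threshold.}
Let $\widehat\mu$ be the median of the $r_i$, and let $\widehat\sigma$ be $1.4826$ times
the median of the $|r_i-\widehat\mu|$. The \emph{median/MAD threshold} is
$\tau=\widehat\mu+c\,\widehat\sigma$, where $c\ge0$. The theorem of~\cite{T} takes these
medians over the clean rows, and its algorithm takes them over all rows. Our theorem allows
any threshold, so it covers both. As in~\cite{T}, the \emph{separation condition} is
\begin{equation}\label{eq:sep}
\tau<(1-\varepsilon)(M+\Delta).
\end{equation}
Since $\tau$ depends on $\Psi$, this is an event. A guarantee with probability
$1-\delta'$ under \eqref{eq:sep} means that the probability that \eqref{eq:sep} holds and
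the conclusion fails is at most $\delta'$.

\section{Concentration of the Sketched Row Norms}

For completeness we recall why $s=O(\varepsilon^{-2}\log(g/\delta'))$ columns suffice.
This is the usual Chernoff calculation~\cite{IM,DG}.

\begin{lemma}[Gaussian Sketches]
If $s\ge2\varepsilon^{-2}\log(2g/\delta')$, then a matrix $\Psi$ with independent
$\mathcal N(0,1/s)$ entries is a JL projection.
\end{lemma}

\begin{proof}
For a unit vector $x$, the variable $Z=s\|x\Psi\|_2^2$ is $\chi^2_s$, so
$\mathbb{E}e^{\lambda Z}=(1-2\lambda)^{-s/2}$ for $\lambda<1/2$. Take
$v=(1\pm\varepsilon)^2$ and $\lambda=(1-1/v)/2$. By Markov's inequality, the tail of $Z$
beyond $vs$ has probability at most $(ve^{1-v})^{s/2}$. This is at most
$e^{-s\varepsilon^2/2}\le\delta'/(2g)$, because
$\log v+1-v=2\log(1\pm\varepsilon)\mp2\varepsilon-\varepsilon^2\le-\varepsilon^2$.
\end{proof}

\section{Outlier Removal Guarantee}

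\begin{procedure}[from~\cite{T}]\leavevmode
\begin{enumerate}
\item Compute the sketched norms $r_i$ and a threshold $\tau$.
\item Retain the rows in $R=\{i:r_i\le\tau\}$ and discard those in $D=[m]\setminus R$.
\item Return a matrix $\Bt$ of rank at most $k$, zero on the rows in $D$, with
\begin{equation}\label{eq:approx}
\|A_R-\Bt\|_F\le(1+\varepsilon)\min_{\operatorname{rank}Y\le k}\|A_R-Y\|_F .
\end{equation}
\end{enumerate}
\end{procedure}

The theorem of~\cite{T} does not specify the accuracy of its rank-$k$ approximation, and
\eqref{eq:approx} is how we make it precise. The truncated SVD $\Bt=(A_R)_k$ qualifies: it
is $A_R$ multiplied on the right by a projector, so it vanishes on $D$.

\begin{lemma}[Outlier Removal]\label{lem:removal}
With probability at least $1-\delta'$, every $\tau$ satisfying \eqref{eq:sep} gives
$R\subseteq\Sc$.
\end{lemma}

\begin{proof}
There are fewer than $g$ adversarial rows. By a union bound, all of them satisfy
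\eqref{eq:jl} with probability at least $1-\delta'$. In that case
$r_j\ge(1-\varepsilon)(M+\Delta)>\tau$ for every $j\in\Sa$.
\end{proof}

\section{Main Theorem: Corrected Low-Rank Approximation Guarantee}

\begin{theorem}[Corrected Guarantee]\label{thm:main}
Assume \eqref{eq:model} and let $\Psi$ be a JL projection. With probability at least
$1-\delta'$, for every $\tau$ satisfying \eqref{eq:sep}, the output of the algorithm obeys
\begin{equation}\label{eq:retained}
\|B_R-\Bt\|_F\le(1+\varepsilon)\|B-B_k\|_F+(2+\varepsilon)\delta\sqrt g
\end{equation}
and
\begin{equation}\label{eq:full}
\|B_D\|_F\le\|B-\Bt\|_F\le(1+\varepsilon)\|B-B_k\|_F+\eta,
\qquad \eta=(2+\varepsilon)\delta\sqrt g+\|B_D\|_F .
\end{equation}
\end{theorem}

\begin{remark}[Hypotheses Used]
The condition $\|B_{i,:}\|_2\ge\kappa\delta$ is not needed. If the solver in Step~3 has an
approximation factor $\rho\ge1$ other than $1+\varepsilon$, the same proof gives
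\eqref{eq:retained} and \eqref{eq:full} with $\rho$ and $1+\rho$ in place of
$1+\varepsilon$ and $2+\varepsilon$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:removal} all retained rows are clean, so
$\|N_R\|_F\le\delta\sqrt g$. Use $A_R=B_R+N_R$, and take $Y=(B_k)_R$ in \eqref{eq:approx}:
\begin{align*}
\|B_R-\Bt\|_F
&\le\|N_R\|_F+\|A_R-\Bt\|_F\\
&\le\|N_R\|_F+(1+\varepsilon)\|(B-B_k)_R+N_R\|_F\\
&\le(1+\varepsilon)\|B-B_k\|_F+(2+\varepsilon)\|N_R\|_F .
\end{align*}
This proves \eqref{eq:retained}. Since $\Bt$ vanishes on $D$, we have
$\|B-\Bt\|_F^2=\|B_R-\Bt\|_F^2+\|B_D\|_F^2$, which gives \eqref{eq:full}.
\end{proof}

The choice of threshold affects $\eta$ only through $\|B_D\|_F$, which can be bounded in
advance.

\begin{corollary}[Two Thresholds]\label{cor:thresholds}\leavevmode
\begin{enumerate}
\item[(a)] For the median/MAD threshold of the clean rows,
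$\|B_D\|_F^2\le\|B_{\Sa}\|_F^2+\lfloor g/2\rfloor M^2$.
\item[(b)] Suppose that $(1+\varepsilon)(M+\delta)<(1-\varepsilon)(M+\Delta)$, and let
$\tau$ be the $g$-th smallest of $r_1,\dots,r_m$. With probability at least $1-2\delta'$,
we have $D=\Sa$, and \eqref{eq:full} holds with
\begin{equation}\label{eq:best}
\eta=(2+\varepsilon)\delta\sqrt g+\|B_{\Sa}\|_F .
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We have $\tau\ge\widehat\mu$, and at most $\lfloor g/2\rfloor$ of $g$ numbers exceed
their median.

(b) Since $m<2g$, all rows of $A$ satisfy \eqref{eq:jl} with probability at least
$1-2\delta'$. Then
\[
r_i\le(1+\varepsilon)(M+\delta)<(1-\varepsilon)(M+\Delta)\le r_j
\qquad(i\in\Sc,\ j\in\Sa).
\]
Hence $R=\Sc$, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\section{Counterexamples and Sharpness}\label{sec:lower}

In this section $k=1$, $\alpha>0$ and $\delta'<1/3$. All rows of $A$ and $B$ are multiples
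of $e=(1,0,\dots,0)$, so $\|B-B_k\|_F=0$, and sketching multiplies all row norms by the
same number $w=\|e\Psi\|_2$. The event
\[
\mathcal E=\{1-\varepsilon\le w\le1+\varepsilon\}
\]
has probability at least $1-\delta'$. In each example the separation condition holds on
$\mathcal E$. For the JL projection with entries $\pm1/\sqrt s$ of~\cite{Ach}, we always
have $w=1$. The examples therefore apply even if separation is required to hold surely.

\subsection{A Worked Example}

Appendix~A.4 of~\cite{T} takes $\varepsilon=\alpha=0.1$, $\kappa=M=5$, $\gamma=2$ and
$\delta=1$, and obtains $\eta\approx0.77$. To realize these parameters, let $B$ have ten
rows, all equal to $5e$. Let $A$ agree with $B$ except that its last row is $15e$. The MAD
is zero, so on $\mathcal E$
\[
\tau=5w\le5.5<13.5=(1-\varepsilon)(M+\Delta).
\]
Exactly the last row is discarded. Since $A_R$ has rank one, $\Bt=A_R$ and
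\[
\|B-\Bt\|_F=5 .
\]
With $\psi=\alpha M^2/\gamma$ and any $C_1,C_2\le3$, the right side of \eqref{eq:claim} is
at most $3/5+15/4=4.35$.

Larger constants do not help, even if they depend on $B$. Keep $B$ fixed, change the last
row of $A$ to $5(1+\gamma)e$, and let $\gamma\to\infty$ and $\delta\to0$. The claimed bound
tends to zero, while the error remains $5$.

\subsection{A Lower Bound for Every Estimator}

An \emph{estimator} is any rule, possibly randomized, that produces a matrix $\Bt$ from
$A$ and $\Psi$. It may also be given the set $\Sc$ and the parameters
$\delta,\kappa,\gamma,\varepsilon,\delta',c$.

\begin{theorem}[Two Signals with the Same Data]\label{thm:lower}
Let $\delta,t\ge0$ and $\gamma\ge4/(1-\varepsilon)$, and let $u>0$ satisfy
$u\ge(\kappa+1)\delta$. Define $A$, $B^+$ and $B^-$ by
\[
\begin{array}{lll}
A_{i,:}=u\,e, & B^\pm_{i,:}=(u\pm\delta)\,e & (i\in\Sc),\\[2pt]
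A_{j,:}=(1+\gamma)(u+\delta)\,e,\quad & B^\pm_{j,:}=\pm t\,e & (j\in\Sa).
\end{array}
\]
Both pairs $(A,B^\pm)$ satisfy \eqref{eq:model}, and on $\mathcal E$ both satisfy
\eqref{eq:sep} for either version of the median/MAD threshold. For every estimator there
is a choice $B\in\{B^+,B^-\}$ such that, with probability greater than $\delta'$, the event
$\mathcal E$ occurs and
\begin{equation}\label{eq:lower}
\|B-\Bt\|_F\ge\sqrt{g\delta^2+\alpha m t^2}=\sqrt{g\delta^2+\|B_{\Sa}\|_F^2}.
\end{equation}
The same statement holds with \eqref{eq:lower} replaced by
$\|(B-\Bt)_{\Sc}\|_F\ge\delta\sqrt g$.
\end{theorem}

\begin{proof}
In both instances the noise on each clean row has norm $\delta$, and each clean row of the
signal has norm $M=u\pm\delta\ge\kappa\delta$. The adversarial rows of $A$ have norm at
least $(1+\gamma)M$. This verifies \eqref{eq:model}. All clean $r_i$ equal $uw$, and they
form a strict majority, so $\tau=uw$. Since $M\ge u/2$, on $\mathcal E$ we have
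\[
\tau<2u\le4M<(1-\varepsilon)(1+\gamma)M .
\]

The estimator has the same input in both instances. For any output $\Bt$, the triangle
inequality gives
\[
\max_\pm\|B^\pm-\Bt\|_F\ge\tfrac12\|B^+-B^-\|_F=\sqrt{g\delta^2+\alpha mt^2}.
\]
So for one of the signs, $\mathcal E$ and \eqref{eq:lower} hold together with probability
at least $(1-\delta')/2>\delta'$. Restricting the last display to the clean rows proves the
final statement.
\end{proof}

\begin{corollary}[Failure of the Stated Guarantee]\label{cor:false}
No estimator achieves \eqref{eq:claim} with probability $1-\delta'$ under
\eqref{eq:model} and \eqref{eq:sep}. More precisely:
\begin{enumerate}
\item[(a)] The guarantee fails even if $C_1$, $C_2$ and $\psi$ are arbitrary finite
functions of the parameters, of $A$, and of the clean rows of $B$.
\item[(b)] Let $C_1,C_2$ depend only on $m,n,k,\alpha,\kappa,\varepsilon,\delta',c$. Let
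$\psi$ be either $\alpha M^2/\gamma$ or a function of $(\alpha,\gamma,\varepsilon)$ that is
nonincreasing in $\gamma$. Then the guarantee fails even if every row of $B$ has norm at
most $M$ and the error is measured only on the clean rows.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $t\to\infty$ in Theorem~\ref{thm:lower}, with everything else fixed. For each sign
the right side of \eqref{eq:claim} stays constant, while the right side of \eqref{eq:lower}
tends to infinity.

(b) Take $\delta=\sqrt u$, $t=u-\delta$ and $\gamma=u^2$, and let $u\to\infty$. For large
$u$, Theorem~\ref{thm:lower} applies, and every clean row of $B$ has norm
$M\in[u/2,3u/2]$. Thus $\delta^2/M\le2$, and $\psi$ is bounded above in both cases. The
right side of \eqref{eq:claim} is therefore bounded above, while the lower bound
$\delta\sqrt g=\sqrt{gu}$ on the clean rows tends to infinity.
\end{proof}

Theorem~\ref{thm:lower} also shows that the corrected term is sharp. On its instances the
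median/MAD threshold gives $D=\Sa$ whenever $\mathcal E$ occurs. These instances also
satisfy the hypothesis of Corollary~\ref{cor:thresholds}(b), since
$(1+\varepsilon)(M+\delta)<4M$. For both thresholds, then, $\eta$ is given by
\eqref{eq:best}. By Cauchy--Schwarz,
\[
(2+\varepsilon)\delta\sqrt g+\|B_{\Sa}\|_F\le\sqrt{10}\,\sqrt{g\delta^2+\|B_{\Sa}\|_F^2}.
\]
So for all values of $\delta$ and $\|B_{\Sa}\|_F$, no estimator improves on \eqref{eq:best}
by more than a factor $\sqrt{10}$ in the worst case.

\subsection{Clean Rows Lost to the Median/MAD Threshold}

Lemma~3.2 of~\cite{T} asserts that, under \eqref{eq:sep}, all clean rows are retained with
high probability. This is also false. Let $g=2h+1$ with $h\ge1$. Take noiseless clean rows
$x_ie$, where $h+1$ of the $x_i$ are arbitrary numbers in $[1,2]$ and the other $h$ equal
some $M>2+1.4826\,c$. Let the adversarial rows of $A$ be $(1+\gamma)Me$, with
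$\gamma\ge4/(1-\varepsilon)$.

The median of the $x_i$ lies in $[1,2]$, and at least $h+1$ of the absolute deviations from
it are at most $1$. On $\mathcal E$, the median/MAD threshold of the clean rows therefore
satisfies
\[
\tau\le(2+1.4826\,c)\,w<Mw<(1-\varepsilon)(1+\gamma)M .
\]
Separation holds, yet the $h$ longest clean rows are discarded along with all adversarial
rows. This gives equality in Corollary~\ref{cor:thresholds}(a). Taking $\delta$ small and
$B_{\Sa}=0$ shows that $B_D$ cannot be replaced by $B_{\Sa}$ in Theorem~\ref{thm:main}.

\section{Conclusion}

\subsection{Summary of Contributions}
The additive term in Theorem~4.1 of~\cite{T} cannot be achieved by any estimator
(Corollary~\ref{cor:false}). Once it is replaced by
$(2+\varepsilon)\delta\sqrt g+\|B_D\|_F$, the guarantee follows from a union bound and the
triangle inequality (Theorem~\ref{thm:main}). If the number of outliers is known and the
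norm gap is large enough, a quantile threshold attains the best worst-case additive error
up to a factor $\sqrt{10}$.

\subsection{Limitations}
Theorem~\ref{thm:main} is a corrected statement and does not imply \eqref{eq:claim}. It
takes the accuracy \eqref{eq:approx} of the low-rank solver as given. The truncated SVD
meets that requirement, but we do not claim that a randomized SVD with fixed oversampling
does. Finally, the lower bounds are worst-case. Further assumptions, such as random noise
or a distribution on the clean row norms, may reduce the noise term or the number of clean
rows discarded.

\end{document}
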